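# Polynomial control variates for Gaussian variational inference and a level-$k$ inequality for Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference on the Bures–Wasserstein manifold estimates an expected gradient and an expected Hessian from one sample. A recent method lowers the gradient variance with the score of the variational distribution. The score comes from a quadratic surrogate of the potential, so it leaves the Hessian noise untouched. We ask how much more a surrogate of higher degree could remove. Consider any log-concave target in dimension $d$ whose standardized Hessian estimator has variance $(\nu-1)d$ at the optimum. We prove that a surrogate of degree $k+2$ removes at most $d\,(C\max\{1,k^{-1}\log\nu\})^k$ of this variance, and that the bound is sharp up to the universal constant $C$. Large Hessian noise is therefore never of low degree. In the Bures–Wasserstein metric, with condition number $\kappa$, the largest advantage of a surrogate of fixed degree over the score is a factor $\sqrt\kappa$, up to logarithms. The score itself removes a worst-case fraction $\Theta(\log\kappa/\kappa)$ of the gradient variance. These results rest on a new dimension-free hypercontractive inequality, which holds for Hessians and fails for general matrix-valued functions.

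## 1 Introduction

Variational inference (VI) replaces a target distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ by the closest member of a tractable family. For the family $\mathrm{BW}(\mathbb R^d)$ of non-degenerate Gaussians, the problem is
$$\hat\pi=\mathcal N(\hat m,\hat\Sigma)\in\arg\min_{\mu\in \mathrm{BW}(\mathbb R^d)}D_{\mathrm{KL}}(\mu\Vert\pi).\tag{1}$$
Lambert et al. (2022) solve (1) by gradient descent in the Bures–Wasserstein (BW) geometry. Diao et al. (2023) use a forward-backward scheme, called stochastic Gaussian VI (SGVI). Both methods estimate $\mathbb E_\mu\nabla V$ and $\mathbb E_\mu\nabla^2V$ from a draw $X\sim\mu=\mathcal N(m,\Sigma)$. The variance of these estimators governs the accuracy of the output.

Luu et al. (2025) subtract $c\,\Sigma^{-1}(X-m)$ from $\nabla V(X)$, and call the resulting method SVRGVI. They reach this control variate by looking for a surrogate $U$ whose gradient is close to $\nabla V$, and taking $U=-\log\mu$. Since $\nabla^2U$ is constant, the Hessian estimator is unchanged, and its noise persists in their convergence bounds. Those bounds also involve the ratio $\tau$ of the new gradient variance to the old one, whose worst case is not determined.

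This construction raises a question: **how much variance could a richer surrogate remove?** Polynomials are the natural candidates, because their Gaussian expectations are explicit. A cubic surrogate already gives a non-constant control variate for the Hessian. One might hope that some very noisy targets become easy once the surrogate has degree three or four.

In one dimension, hypercontractivity rules this out. A nonnegative function with mean one and large variance must be large on a rare event, and rare events correlate weakly with polynomials of low degree. This reasoning breaks down in high dimension. The Hessian can have a large eigenvalue at *every* sample point, in a direction that moves with the point. For example, $z\mapsto zz^\top$ is positive semidefinite and has mean $I$. Its variance is $d^2+d$, all of it in degree two. We show that Hessians cannot behave in this way.

**Contributions.** We prove the following, with constants independent of the dimension.

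- **Thm. 1.** Hessians satisfy a matrix version of the Gaussian level-$k$ inequality. No convexity is needed.
- **Thm. 2.** For every log-concave target with standardized Hessian variance $(\nu-1)d$, a surrogate of fixed degree removes only $d\cdot\mathrm{polylog}(\nu)$ of it. Removing a constant fraction requires degree $\Omega(\log\nu)$.
- **Thm. 3.** In the BW metric, a surrogate of fixed degree removes at most $\sqrt\kappa\,\mathrm{polylog}(\kappa)$ times as much variance as the score.
- **Thm. 4.** The score achieves $1-\tau\gtrsim\log\kappa/\kappa$.
- **Thm. 5.** Thms. 2 and 4 are sharp up to their constants, and Thm. 3 is sharp up to its logarithms.

For comparison, the variance estimates of Diao et al. (2023) and Luu et al. (2025) give $\kappa d$, $\kappa$ and $1/\kappa$ for the quantities in Thms. 2, 3 and 4, respectively.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. For matrices, $\|\cdot\|_p$ is the Schatten norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $|H|=(H^\top H)^{1/2}$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. The vector $Z$ is standard Gaussian.

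### 2.1 Variance-reduced Gaussian VI

Throughout, $V\in C^2(\mathbb R^d)$ is convex and $\mathbb E_{\hat\pi}\|\nabla^2V\|^2<\infty$. The only property of $\hat\pi$ that we use is first-order optimality (Lambert et al., 2022):
$$\mathbb E_{\hat\pi}\nabla V=0,\qquad \mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}.\tag{2}$$

Unbiased estimators $(b,S)$ of these two expectations define the tangent vector $x\mapsto b+S(x-\hat m)$. Its *BW variance* is
$$\mathbb E\|b-\mathbb Eb\|^2+\mathbb E\|(S-\mathbb ES)\hat\Sigma^{1/2}\|^2 .\tag{3}$$
Its *standardized variance* is the same quantity in coordinates where $\hat\pi=\mathcal N(0,I)$:
$$\mathbb E\|\hat\Sigma^{1/2}(b-\mathbb Eb)\|^2+\mathbb E\|\hat\Sigma^{1/2}(S-\mathbb ES)\hat\Sigma^{1/2}\|^2 .\tag{4}$$
Up to a factor $1/2$ in the second term, (4) is the Fisher–Rao variance that governs natural-gradient VI (Lai & Chen, 2026). In both (3) and (4), we call the two terms the gradient variance and the Hessian variance.

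SGVI uses $b=\nabla V(X)$ and $S=\nabla^2V(X)$. At $\mu=\mathcal N(m,\Sigma)$, the control variate of SVRGVI lowers $\mathbb E\|b-\mathbb Eb\|^2$ by exactly
$$2c\operatorname{Tr}(\mathbb E_\mu\nabla^2V)-c^2\operatorname{Tr}(\Sigma^{-1})\tag{5}$$
(Luu et al., 2025, Lem. 1). At $\hat\pi$ the best coefficient is $c=1$, and the resulting variance ratio $\tau$ satisfies
$$1-\tau=\frac{\operatorname{Tr}(\hat\Sigma^{-1})}{\mathbb E_{\hat\pi}\|\nabla V\|^2}.\tag{6}$$

### 2.2 Hermite expansions

We recall some standard facts (Nualart, 2006, Ch. 1). A square-integrable function of $Z$ has an orthogonal expansion $f=\sum_{j\ge0}f_{[j]}$, where $f_{[j]}$ is a combination of Hermite polynomials of degree $j$. Vectors and matrices are expanded entrywise. If $f\in C^1$ and $\nabla f$ is square-integrable, then so is $f$, and
$$\nabla (f_{[j+1]})=(\nabla f)_{[j]},\qquad \mathbb E\|\nabla (f_{[j]})\|^2=j\,\mathbb E\|f_{[j]}\|^2.\tag{7}$$
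For $\rho\in(0,1)$, Mehler's formula states that
$$\sum_j\rho^jf_{[j]}(z)=\mathbb Ef\big(\rho z+\sqrt{1-\rho^2}\,Z\big).\tag{8}$$

## 3 Polynomial control variates

Let $U$ be a polynomial of degree at most $k+2$, and let $X\sim\hat\pi$. The estimators
$$b_U=\nabla V(X)-\nabla U(X)+\mathbb E_{\hat\pi}\nabla U,\qquad S_U=\nabla^2V(X)-\nabla^2U(X)+\mathbb E_{\hat\pi}\nabla^2U$$
are unbiased. We call this a *control variate of order $k$*, so SVRGVI has order zero. The polynomial $U$ may depend on $V$ in any way. Our upper bounds therefore hold however the surrogate is fitted.

Write $X=\hat m+\hat\Sigma^{1/2}Z$, and regard $S=\nabla^2V(X)$ and $H=\hat\Sigma^{1/2}S\hat\Sigma^{1/2}$ as functions of $Z$. Then $H$ is the Hessian of $z\mapsto V(\hat m+\hat\Sigma^{1/2}z)$. It is positive semidefinite, and $\mathbb EH=I$ by (2). Define
$$a_j=\mathbb E\|S_{[j]}\hat\Sigma^{1/2}\|^2,\qquad h_j=\mathbb E\|H_{[j]}\|^2,\qquad \nu=\frac1d\,\mathbb E\|H\|^2\ge1 .$$
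Thus $a_0=\operatorname{Tr}(\hat\Sigma^{-1})$ and $h_0=d$. The standardized Hessian variance of both SGVI and SVRGVI is $(\nu-1)d$.

## 4 Theory

We first express the best control variate of each order in terms of the Hermite weights.

**Lemma 1.** *In the BW metric, SGVI has gradient variance $\sum_{j\ge0}a_j/(j+1)$ and Hessian variance $\sum_{j\ge1}a_j$. Over control variates of order $k$, the minimal variances are*
$$\sum_{j>k}\frac{a_j}{j+1}\qquad\text{and}\qquad\sum_{j>k}a_j .$$
*A single surrogate attains both minima, and for $k=0$ it gives SVRGVI with $c=1$. The same statements hold for standardized variances, with $h_j$ in place of $a_j$.*

The proof is in Appendix A.1. By Lem. 1, the largest BW variance removable at order $k$ is
$$\mathcal Q_k=\sum_{j=0}^k\frac{a_j}{j+1}+\sum_{j=1}^ka_j,\qquad\text{with}\quad \mathcal Q_0=\operatorname{Tr}(\hat\Sigma^{-1}).$$
We therefore need to know how much weight a Hessian can put on low Hermite degrees. Our main result answers this.

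**Theorem 1 (Level-$k$ inequality for Hessians).** *There is a universal constant $C_0\ge1$ with the following property. Let $F\in C^2(\mathbb R^d)$, not necessarily convex. Suppose that $H=\nabla^2F(Z)$ is square-integrable, and let $M=\mathbb E|H|$. Then for every integer $k\ge1$ and every real $q\ge2$,*
$$\mathbb E\|H_{[k]}\|^2\le (C_0q)^k\,\big(\|M\|_{\rm op}\operatorname{Tr}M\big)^{1-2/q}\,\big(\mathbb E\|H\|^2\big)^{2/q}.\tag{9}$$

Appendix A.2 contains the proof. Its main idea is to contract the symmetric tensor of order-$(k+2)$ Hermite coefficients with Gaussian vectors, one index at a time. A contraction can push one of the remaining indices into a small subspace that depends on the Gaussian vector. We show that it is unlikely to do this to two indices at once. By symmetry, the exceptional index can always be contracted next. At the end, at least one of the two indices of the Hessian is still spread out.

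**Remark 1.** For $d=1$, (9) is the usual consequence of Nelson's (1973) hypercontractivity. For general $d$, the assumption that $H$ is a Hessian cannot be dropped. For $H(z)=zz^\top$ and $k=2$, the left side is $d^2+d$, while the right side is $O(d^{1+2/q})$ for fixed $q>2$.

At the variational optimum, convexity and (2) give $M=I$. This yields a bound with no smoothness or strong convexity assumption.

**Theorem 2 (Large Hessian noise has high degree).** *For every $k\ge1$, a control variate of order $k$ lowers the standardized Hessian variance $(\nu-1)d$ by at most*
$$\sum_{j=1}^kh_j\le d\left(C\max\Big\{1,\frac{\log\nu}{k}\Big\}\right)^{k}.\tag{10}$$
*If $k\le C^{-1}\log\nu$, the reduction is at most $d\sqrt\nu$. Moreover, the standardized gradient variance of SGVI is at most $Cd\,\nu/\log(e\nu)$.*

See Appendix A.3 for the proof.

**Remark 2.** Thm. 2 holds for each individual target. Whenever $\nu$ is large, every control variate of bounded order leaves almost all of the Hessian noise in place. By the last assertion, even the exact value of $\mathbb E_{\hat\pi}\nabla V$ would then remove only a fraction $O(1/\log\nu)$ of the total standardized variance.

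The BW metric gives more weight to directions in which $\hat\pi$ is narrow, and this changes the answer. In the next two theorems, $V$ is convex and $\beta$-smooth, and $\kappa$ is any number such that
$$\kappa\ge\max\{e,\ \beta\lambda_{\max}(\hat\Sigma)\}.$$
If $V$ is $\alpha$-strongly convex, then $\lambda_{\max}(\hat\Sigma)\le1/\alpha$ by (2). In that case one may take $\kappa=\max\{e,\beta/\alpha\}$.

**Theorem 3 (Advantage of higher orders in the BW metric).** *For every $k\ge1$,*
$$\mathcal Q_k\le\sqrt\kappa\left(C\max\Big\{1,\frac{\log\kappa}{k}\Big\}\right)^{k}\mathcal Q_0 .$$

**Theorem 4 (Variance ratio of the score control variate).** *We have*
$$\mathbb E_{\hat\pi}\|\nabla V\|^2\le \frac{C\kappa}{\log\kappa}\operatorname{Tr}(\hat\Sigma^{-1}),\qquad\text{that is,}\qquad 1-\tau\ge\frac{\log\kappa}{C\kappa}.$$

**Remark 3.** Thm. 4 extends to iterates near the optimum. Let $V$ be $\alpha$-strongly convex and $\kappa=\max\{e,\beta/\alpha\}$. With $c=1$, the bound $1-\tau\gtrsim\log\kappa/\kappa$ holds at every $\mu=\mathcal N(m,\Sigma)$ such that $\frac23\Sigma^{-1}\preceq\mathbb E_\mu\nabla^2V\preceq2\Sigma^{-1}$.

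Both theorems and the remark are proved in Appendix A.4.

## 5 Examples

We compare the bounds with two families of targets for which $\hat\pi$ is known exactly.

**Targets with a distant wall.** These are product distributions. In each coordinate, the curvature rises by a factor $\kappa$ at about $\sqrt{2\log\kappa}$ standard deviations from the mean. The wall is rarely visited, yet it supplies half of the expected curvature and almost all of the noise.

**Targets with a radial link.** Here one narrow coordinate is coupled, through a logistic link, to the norm of about $\kappa$ wide coordinates. The gradient in the narrow coordinate is strongly correlated with the squared norm of the others. A cubic surrogate captures this correlation and the score does not.

**Theorem 5 (Sharpness).** *For every sufficiently large $\kappa$, there are strongly convex, smooth potentials with $\beta/\alpha\le\kappa$ and the following properties.*

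*(a) In every dimension $d$, there is one with $\nu\asymp\kappa$ and $1-\tau\lesssim\log\kappa/\kappa$. Its standardized gradient variance under SGVI is $\gtrsim d\nu/\log(e\nu)$, and*
$$h_k\ge d\left(\frac{\log\nu}{Ck}\right)^k\qquad\text{for }1\le k\le C^{-1}\log\nu .$$

*(b) In dimension $d=\lfloor\kappa/4\rfloor+1$, there is one with $\mathcal Q_1\gtrsim\sqrt\kappa\,\mathcal Q_0$.*

The constructions are given in Appendix A.5.

## 6 Discussion

Low-degree surrogates are an established source of control variates in VI (Paisley et al., 2012; Miller et al., 2017; Geffner & Domke, 2020). The score control variate is related to the estimator of Roeder et al. (2017), which Kim et al. (2024) analyze in terms of a Fisher divergence. Katsevich & Rigollet (2024) use the Hermite expansion of $V$ at $\hat\pi$ to study nearly Gaussian posteriors. Our results are most informative far from that regime. They are consistent with the large gains reported by Luu et al. (2025), since a control variate can remove most of the variance when $\nu$ is moderate.

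Three recent papers treat related aspects of Gaussian VI. Kim et al. (2026) sharpen the iteration complexity of Hessian-based estimators. Park et al. (2026) bound their variance under a Lipschitz Hessian, and prove a worst-case lower bound of $\kappa^{1-o(1)}$ queries. Their hard instance also uses a distant wall, whereas our Thm. 2 applies to every log-concave target. Lai & Chen (2026) show that the local convergence time of the Fisher–Rao flow is logarithmic in the condition number in fixed dimension, but can be polynomial when the dimension grows. By Thm. 2, the low-degree Hermite weight per coordinate stays polylogarithmic in every dimension.

Scalar level-$k$ inequalities are classical (O'Donnell, 2014). The passage from such a bound to a logarithmic gain in a variance follows Talagrand (1994); see Cordero-Erausquin & Ledoux (2012) for the Gaussian case. Vector-valued versions (Ben-Aroya et al., 2008; Cordero-Erausquin & Eskenazis, 2023) take a matrix norm before the expectation. They therefore give no gain when that norm is concentrated. In (9) the operator norm is taken after the expectation, and we know of no earlier inequality of this kind for Hessians.

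Two outside ideas shaped the proof. The Cauchy–Schwarz step in Lem. 2 is a form of the operator weak monotonicity inequality of Lin et al. (2023). The induction in Lem. 4 was suggested by the pendant-pair theorem for symmetric submodular functions (Queyranne, 1998). Neither result is needed to read the proof.

The results have limitations. The constant $C_0$ is very large, so the bounds describe scaling and should not be used numerically. The power of $\log\kappa$ in Thm. 3 is not determined. Finally, we treat polynomial control variates only. Surrogates built from the structure of a particular model may remove more.

## 7 Conclusion

We have bounded the variance that polynomial surrogates can remove at the optimum of Gaussian VI, and given examples showing that the bounds are essentially tight. Raising the degree from two to a larger constant does little against large standardized Hessian noise, on any log-concave target. In the BW metric it can remove about $\sqrt\kappa$ times as much variance as the score, and a cubic surrogate already attains this factor.

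## A Theory

### A.1 Proof of Lemma 1

Regard $g=\nabla V(X)$ as a function of $Z$. Its Jacobian is $S\hat\Sigma^{1/2}$, so (7) gives $\mathbb E\|g_{[j+1]}\|^2=a_j/(j+1)$. The formulas for SGVI follow by orthogonality.

A control variate of order $k$ does not change $g_{[j+1]}$ or $S_{[j]}$ for $j>k$. The stated sums are therefore lower bounds. To attain them, let $U(X)$ be the Hermite expansion of $V(X)$ truncated at degree $k+2$. By (7),
$$\nabla U(X)=\sum_{j\le k+1}g_{[j]},\qquad \nabla^2U(X)=\sum_{j\le k}S_{[j]}.$$
For $k=0$, this subtracts $g_{[1]}=(\mathbb ES)\hat\Sigma^{1/2}Z=\hat\Sigma^{-1}(X-\hat m)$ from the gradient. Multiplying on the left by $\hat\Sigma^{1/2}$ gives the standardized statements. ∎

### A.2 Proof of Theorem 1

Besides Hölder's inequality for Schatten norms, we use two published results.

*Noncommutative Khintchine inequality* (Lust-Piquard, 1986; Pisier, 2003, §9.8). There is a universal $K\ge1$ such that, for matrices $F_u$, independent standard Gaussians $y_u$ and $q\ge2$,
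$$\Big(\mathbb E\Big\|\sum_uy_uF_u\Big\|_q^q\Big)^{1/q}\le K\sqrt q\,\max\Big\{\Big\|\sum_uF_uF_u^\top\Big\|_{q/2},\ \Big\|\sum_uF_u^\top F_u\Big\|_{q/2}\Big\}^{1/2}.\tag{11}$$

*Araki–Lieb–Thirring inequality* (Araki, 1990). For $A,B\succeq0$ and $r\ge1$,
$$\operatorname{Tr}\big[(ABA)^r\big]\le\operatorname{Tr}(A^rB^rA^r).\tag{12}$$

In Steps 1–3, $y$ is standard Gaussian in $\mathbb R^D$, and $D$ is arbitrary.

#### Step 1: one Gaussian vector cannot localize two tensor factors

**Lemma 2.** *Let $P(y)$ and $Q(y)$ be measurable symmetric operators on Euclidean spaces $\mathcal H_1$ and $\mathcal H_2$. Assume that $0\preceq P,Q\preceq I$ and $\mathbb EP,\mathbb EQ\preceq\epsilon I$. If $W(y)\in\mathcal H_1\otimes\mathcal H_2$ is linear in $y$, then*
$$\mathbb E\langle W(y),(P(y)\otimes Q(y))W(y)\rangle\le2\sqrt\epsilon\;\mathbb E\|W(y)\|^2 .$$

*Proof.* On $\mathbb R^D\otimes\mathcal H_1\otimes\mathcal H_2$, define
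$$N=\mathbb E[yy^\top\otimes P\otimes Q],\qquad \hat P=\mathbb E[yy^\top\otimes P\otimes I],\qquad\hat Q=\mathbb E[yy^\top\otimes I\otimes Q].$$
Write $W(y)=\sum_uy_uW_u$. The left side of the claim is the quadratic form of $N$ at $\sum_ue_u\otimes W_u$, a vector of squared norm $\mathbb E\|W\|^2$. It thus suffices to bound $\|N\|_{\rm op}$. Since $0\preceq N\preceq\hat P\preceq I$ and $N\preceq\hat Q\preceq I$,
$$\|N\|_{\rm op}^2\le\|N^{1/2}\hat QN^{1/2}\|_{\rm op}=\|\hat Q^{1/2}N\hat Q^{1/2}\|_{\rm op}\le\|\hat Q^{1/2}\hat P\hat Q^{1/2}\|_{\rm op}\le\|\hat P\hat Q\|_{\rm op}.$$
The last step holds because $\hat Q^{1/2}\hat P\hat Q^{1/2}$ and $\hat P\hat Q$ have the same eigenvalues.

Let $\bar P=I\otimes\mathbb EP\otimes I$ and $\bar Q=I\otimes I\otimes\mathbb EQ$. Put $\Phi=\hat P-\bar P$ and $\Psi=\hat Q-\bar Q$. Their blocks are
$$\Phi_{uv}=\mathbb E[(y_uy_v-\delta_{uv})P]\otimes I,\qquad \Psi_{uv}=I\otimes\mathbb E[(y_uy_v-\delta_{uv})Q].$$
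The functions $y_uy_v$ for $u<v$ and $(y_u^2-1)/\sqrt2$ are orthonormal. Bessel's inequality and $P^2\preceq P$ give, for every $\xi\in\mathcal H_1\otimes\mathcal H_2$,
$$\sum_{u,v}\|\Phi_{uv}\xi\|^2\le2\,\mathbb E\|(P\otimes I)\xi\|^2\le2\epsilon\|\xi\|^2 .$$
The same bound holds for $\Psi$. The blocks are symmetric, and every block of $\Phi$ commutes with every block of $\Psi$. By Cauchy–Schwarz, for all $\psi=(\psi_u)$ and $\chi=(\chi_w)$,
$$\langle\psi,\Phi\Psi\chi\rangle=\sum_{u,v,w}\langle\Psi_{vw}\psi_u,\Phi_{uv}\chi_w\rangle\le2\epsilon\|\psi\|\|\chi\|.$$
Finally, $\hat P\hat Q=\bar P\hat Q+\Phi\bar Q+\Phi\Psi$ and $\|\Phi\|_{\rm op}\le1$. Hence $\|\hat P\hat Q\|_{\rm op}\le4\epsilon$. ∎

#### Step 2: any number of factors

Let $\bar A\succeq0$ have orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i$. For $\theta>0$, define two orthogonal projections on $(\mathbb R^D)^{\otimes m}$.

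- $\Gamma_\theta(\bar A)$ projects onto the span of the tensors $e_{i_1}\otimes\dots\otimes e_{i_m}$ with $\sum_a\lambda_{i_a}\le\theta$.
- $\Pi_\theta(\bar A)$ projects onto the span of those with $\sum_a\lambda_{i_a}-\max_a\lambda_{i_a}\le\theta$.

Thus $\Pi_\theta$ allows one exceptional factor. Both projections are Borel functions of $\bar A$.

**Lemma 3.** *Let $\bar A_y\succeq0$ be measurable in $y$, with $\mathbb E\bar A_y\preceq\bar A$. Let $W(y)$ be linear in $y$, with values in the range of $\Gamma_{2\theta}(\bar A)$. Then for every $s>0$,*
$$\mathbb E\|(I-\Pi_s(\bar A_y))W(y)\|^2\le64\sqrt{\theta/s}\;\mathbb E\|W(y)\|^2 .$$

*Proof.* We first prove a scalar fact. Take $\ell_1,\dots,\ell_m\ge0$ with sum $\ell$, and suppose that $\sigma:=\ell-\max_a\ell_a>0$. Let $J$ be a uniformly random subset of $\{1,\dots,m\}$. Put $\ell_J=\sum_{a\in J}\ell_a$ and $\xi=\min\{\ell_J,\ell_{J^c}\}$. Then $\xi\le\sigma$, and
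$$\mathbb E_J\xi\ge\frac{\mathbb E_J[\ell_J\ell_{J^c}]}{\ell}=\frac1{4\ell}\sum_a\ell_a(\ell-\ell_a)\ge\frac\sigma4 .$$
It follows that $\mathbb P_J(\xi>\sigma/8)\ge1/8$.

Let $P_J(y)=I-\Gamma_{s/8}(\bar A_y)$ and $G_J=\Gamma_{2\theta}(\bar A)$, both formed on the factors in $J$ only. Applying the scalar fact in an eigenbasis of $\bar A_y$ gives
$$I-\Pi_s(\bar A_y)\preceq8\,\mathbb E_J[P_J(y)\otimes P_{J^c}(y)].$$
We have $P_J(y)\preceq\frac8s\sum_{a\in J}\bar A_y^{(a)}$, where the superscript indicates the factor on which the matrix acts. Therefore $\mathbb E_y[G_JP_J(y)G_J]\preceq(16\theta/s)I$. Also, $(G_J\otimes G_{J^c})W=W$. For each $J$, apply Lem. 2 to $G_JP_JG_J$ and $G_{J^c}P_{J^c}G_{J^c}$. The resulting constant is $8\cdot2\sqrt{16\theta/s}$. ∎

#### Step 3: induction on the degree

Let $u$ be a function on $\mathbb R^D$ whose values are symmetric matrices. We say that a pair $(A,A')$ of Gaussian-integrable Borel matrix functions *dominates* $u$ if
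$$\begin{pmatrix}A(x)&u(x)\\u(x)&A'(x)\end{pmatrix}\succeq0\qquad\text{for all }x .$$
Such a pair also dominates $-u$. Set $L=120^2e$.

**Lemma 4.** *Let $n\ge2$, let $U$ be a polynomial of degree at most $n$ on $\mathbb R^D$, and let $T=\nabla^nU/\sqrt{n!}$. Suppose that $(A,A')$ dominates $\nabla^2U$. Put $\bar A=\mathbb EA$ and $r=\operatorname{Tr}\mathbb EA'$. Then for every $\theta>0$,*
$$\|\Pi_\theta(\bar A)T\|^2\le L^{n-2}(\theta r)^{1/4}\|T\|^{3/2}.\tag{13}$$
*Consequently,*
$$\|T\|^2\le nL^{4(n-2)}\,\|\bar A\|_{\rm op}\,r.\tag{14}$$

*Proof.* For $\theta>n\|\bar A\|_{\rm op}$ we have $\Pi_\theta(\bar A)=I$, so (13) implies (14). We prove (13) by induction on $n$, in coordinates where $\bar A=\operatorname{diag}(\lambda_i)$.

*Base case.* For $n=2$, the Hessian $u=\sqrt2\,T$ is constant. Let $G$ project onto the coordinates with $\lambda_i\le\theta$. Taking the expectation of the block matrix shows that $\|Guv\|^2\le\theta\,v^\top(\mathbb EA')v$ for every $v$. Summing over an orthonormal basis and using the symmetry of $T$,
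$$\|\Pi_\theta(\bar A)T\|^2\le2\|GT\|^2=\|Gu\|^2\le\theta r .$$
The left side is also at most $\|T\|^2$. A weighted geometric mean of these two bounds is (13).

*Lowering the degree.* Let $n\ge3$ and fix $\theta$. Define
$$w_i=(1-1/n)\mathbf 1\{\lambda_i\le\theta\},\qquad B=\operatorname{diag}(\sqrt{w_i}),\qquad B'=\operatorname{diag}(\sqrt{1-w_i}).$$
For $y\in\mathbb R^D$, set
$$U_y(x)=\tfrac12\big[U(Bx+B'y)-U(Bx-B'y)\big],$$
$$A_y(x)=\tfrac12B\big[A(Bx+B'y)+A(Bx-B'y)\big]B,$$
and define $A'_y$ from $A'$ in the same way. Then $U_y$ has degree at most $n-1$, and $(A_y,A_y')$ dominates $\nabla^2U_y$ for almost every $y$.

Write $\bar A_y=\mathbb E_xA_y(x)$ and $r_y=\operatorname{Tr}\mathbb E_xA'_y(x)$. If $x$ and $y$ are independent standard Gaussians, each of $Bx\pm B'y$ is standard Gaussian. Since $B$ commutes with $\bar A$,
$$\mathbb E\bar A_y=B\bar AB\preceq\bar A,\qquad\mathbb Er_y\le r .$$

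The tensor $T_y=\nabla^{n-1}U_y/\sqrt{(n-1)!}$ is linear in $y$:
$$(T_y)_{i_1\dots i_{n-1}}=\sqrt n\,\prod_{a<n}\sqrt{w_{i_a}}\ \sum_{i_n}T_{i_1\dots i_n}\sqrt{1-w_{i_n}}\;y_{i_n}.$$
For $\mathbf i=(i_1,\dots,i_n)$, put $p_b(\mathbf i)=(1-w_{i_b})\prod_{a\ne b}w_{i_a}$. Let $W(y)=\Gamma_{2\theta}(\bar A)T_y$. The symmetry of $T$ gives
$$\mathbb E\|T_y\|^2=\sum_{\mathbf i}T_{\mathbf i}^2\sum_{b=1}^np_b(\mathbf i),\qquad \mathbb E\|W\|^2=\sum_{\mathbf i}T_{\mathbf i}^2\sum_{b=1}^np_b(\mathbf i)\,\mathbf 1\Big\{\sum_{a\ne b}\lambda_{i_a}\le2\theta\Big\}.$$
The sum $\sum_bp_b(\mathbf i)$ is the probability of exactly one failure in $n$ independent trials. Hence $\mathbb E\|T_y\|^2\le\|T\|^2$.

Now suppose that $\sum_a\lambda_{i_a}-\max_a\lambda_{i_a}\le\theta$. There are two cases.

- All $\lambda_{i_a}$ are at most $\theta$. Then their sum is at most $2\theta$, so every indicator equals one. Moreover $\sum_bp_b(\mathbf i)=(1-1/n)^{n-1}$.
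- Exactly one $\lambda_{i_b}$ exceeds $\theta$. Then the indicator for this $b$ equals one, and $p_b(\mathbf i)=(1-1/n)^{n-1}$.

Since $(1-1/n)^{n-1}\ge1/e$, we obtain
$$\|\Pi_\theta(\bar A)T\|^2\le e\,\mathbb E\|W\|^2 .\tag{15}$$

*Closing the induction.* Put $\Delta=L^{n-3}(\theta r)^{1/4}\|T\|^{3/2}$. Apply the induction hypothesis to $U_y$ and then Hölder's inequality in $y$. For every $j\ge0$, this gives
$$\mathbb E\|\Pi_{2^j\theta}(\bar A_y)T_y\|^2\le L^{n-3}(2^j\theta)^{1/4}(\mathbb Er_y)^{1/4}(\mathbb E\|T_y\|^2)^{3/4}\le2^{j/4}\Delta .$$
Let $E_0=\Pi_\theta(\bar A_y)$, and let $E_j=\Pi_{2^j\theta}(\bar A_y)-\Pi_{2^{j-1}\theta}(\bar A_y)$ for $j\ge1$. These are mutually orthogonal projections with sum $I$. By Lem. 3,
$$\mathbb E\|E_jW\|^2\le64\cdot2^{-(j-1)/2}\,\mathbb E\|W\|^2$$
for $j\ge1$, and the same bound is trivial for $j=0$. Since $W$ is an orthogonal projection of $T_y$,
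$$\mathbb E\|W\|^2=\mathbb E\langle W,T_y\rangle=\sum_{j\ge0}\mathbb E\langle E_jW,E_jT_y\rangle\le\big(\Delta\,\mathbb E\|W\|^2\big)^{1/2}\sum_{j\ge0}8\cdot2^{-(j-1)/4}\,2^{j/8}.$$
The last sum equals $8\cdot2^{1/4}/(1-2^{-1/8})<120$. Thus $\mathbb E\|W\|^2\le120^2\Delta$, and (15) yields (13). ∎

#### Step 4: two standard tools

The first tool is a Hahn–Banach factorization argument.

**Lemma 5.** *Let $u$ be a symmetric $D\times D$ matrix of polynomials. Suppose that $\mathbb E\|R^{1/2}u\|_1\le m$ whenever $R\succeq0$ and $\operatorname{Tr}R\le1$. Then for every $m'>m$, some pair $(A,A')$ dominates $u$ and satisfies $\|\mathbb EA\|_{\rm op}\le m'$ and $\operatorname{Tr}\mathbb EA'\le m$.*

*Proof.* Let $\mathcal C$ be the set of matrices $\mathbb EA$ over all dominating pairs with $\operatorname{Tr}\mathbb EA'\le m$. This is a convex set of positive semidefinite matrices.

Given $R\succ0$ of trace one, put $Y=R^{1/2}u$. By the singular value decomposition of $Y$, the pair
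$$A=R^{-1/2}(YY^\top)^{1/2}R^{-1/2},\qquad A'=(Y^\top Y)^{1/2}$$
dominates $u$. It satisfies $\operatorname{Tr}(RA)=\operatorname{Tr}A'=\|Y\|_1$. Hence $\inf_{B\in\mathcal C}\operatorname{Tr}(RB)\le m$. This bound extends to singular $R\succeq0$ of trace one, by applying it to $(1-\epsilon)R+\epsilon I/D\succeq(1-\epsilon)R$ and letting $\epsilon\to0$.

Suppose that $\mathcal C$ were disjoint from the open convex set $\{B:B\prec m'I\}$. Separation would give a symmetric $R\neq0$ with
$$\sup_{B\prec m'I}\operatorname{Tr}(RB)\le\inf_{B\in\mathcal C}\operatorname{Tr}(RB).$$
The supremum is finite only if $R\succeq0$. Normalizing $\operatorname{Tr}R=1$ then gives $m'\le m$, a contradiction. ∎

The second tool is the $K$-convexity estimate for Schatten classes.

**Lemma 6.** *Let $q\ge2$ and $p=q/(q-1)$. On matrix functions with norm $(\mathbb E\|f\|_p^p)^{1/p}$, the projection $\mathcal Pf(y)=\sum_uy_u\,\mathbb E[y_uf]$ has norm at most $K\sqrt q$.*

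*Proof.* Since $\mathcal P$ is self-adjoint, it suffices by duality to prove the bound for the exponent $q$. Let $F_u=\mathbb E[y_uf]$. Bessel's inequality gives $\sum_uF_uF_u^\top\preceq\mathbb E[ff^\top]$. Therefore
$$\Big\|\sum_uF_uF_u^\top\Big\|_{q/2}\le\mathbb E\|f\|_q^2\le(\mathbb E\|f\|_q^q)^{2/q}.$$
The same holds for $\sum_uF_u^\top F_u$, and (11) concludes the proof. ∎

#### Step 5: conclusion

The case $q=2$ of (9) is Bessel's inequality, so let $q>2$. Put $p=q/(q-1)$, $s=\frac12-\frac1q$ and $n=k+2$, and let
$$\Xi=\big(\|M\|_{\rm op}\operatorname{Tr}M\big)^{2s}\big(\mathbb E\|H\|^2\big)^{1-2s}.$$
We must show that $\mathbb E\|H_{[k]}\|^2\le(C_0q)^k\,\Xi$.

*A weighted bound for $H$.* Fix $R\succeq0$ with $\operatorname{Tr}R\le1$. Since $1/p=s+1/2$, Hölder's inequality gives
$$\big(\mathbb E\|R^sH\|_p^p\big)^{1/p}\le\Big(\mathbb E\big\|R^s|H|^s\big\|_{1/s}^{1/s}\Big)^{s}\big(\mathbb E\operatorname{Tr}|H|^{2-2s}\big)^{1/2}.$$
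By (12) with $r=1/(2s)$, we have $\|R^s|H|^s\|_{1/s}^{1/s}\le\operatorname{Tr}(R|H|)$, whose expectation is at most $\|M\|_{\rm op}$. Hölder's inequality also gives $\mathbb E\operatorname{Tr}|H|^{2-2s}\le(\operatorname{Tr}M)^{2s}(\mathbb E\|H\|^2)^{1-2s}$. Thus
$$\big(\mathbb E\|R^sH\|_p^p\big)^{1/p}\le\sqrt\Xi .\tag{16}$$

*Decoupling.* Let $\mathsf T=\nabla^n(F_{[n]})$, a constant symmetric tensor. By (7), $\mathbb E\|H_{[k]}\|^2=\|\mathsf T\|^2/k!$. Let $z_1,\dots,z_n$ be independent standard Gaussians in $\mathbb R^d$. Write $\mathsf T[z_1,\dots,z_k]$ for the matrix obtained by contracting $k$ indices, and $\mathcal P_a$ for the projection of Lem. 6 in the variable $z_a$. Then
$$\mathcal P_1\cdots\mathcal P_k\;H\Big(\frac{z_1+\dots+z_k}{\sqrt k}\Big)=k^{-k/2}\,\mathsf T[z_1,\dots,z_k].$$
For a finite Hermite expansion, this follows by integrating by parts once in each $z_a$. The general case follows by taking $L^2$ limits.

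Now use $\|R^{1/q}\|_q\le1$, apply Lem. 6 in each of the $k$ variables, and use (16). This gives
$$\mathbb E\|R^{1/2}\mathsf T[z_1,\dots,z_k]\|_1\le\big(\mathbb E\|R^{s}\mathsf T[z_1,\dots,z_k]\|_p^p\big)^{1/p}\le(K^2qk)^{k/2}\sqrt\Xi .\tag{17}$$

*Applying Lemma 4.* Consider the multilinear polynomial $U(z_1,\dots,z_n)=\mathsf T[z_1,\dots,z_n]$ on $\mathbb R^{nd}$. It satisfies $\|\nabla^nU\|^2/n!=\|\mathsf T\|^2$. The diagonal blocks of $\nabla^2U$ vanish, and each off-diagonal block $u_{ab}$ has the law of $\mathsf T[z_1,\dots,z_k]$.

Let $R\succeq0$ on $\mathbb R^{nd}$ have trace at most one, and denote its diagonal blocks by $R_a$. If a matrix has $u_{ab}$ as its only nonzero block, multiplying it on the left by $R^{1/2}$ gives trace norm $\operatorname{Tr}[(u_{ab}^\top R_au_{ab})^{1/2}]=\|R_a^{1/2}u_{ab}\|_1$. The triangle inequality and (17) now give
$$\mathbb E\|R^{1/2}\nabla^2U\|_1\le n^2(K^2qk)^{k/2}\sqrt\Xi .$$
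By Lem. 5 and (14),
$$\|\mathsf T\|^2\le n^5L^{4k}(K^2qk)^k\,\Xi.$$
Divide by $k!\ge(k/e)^k$ and use $n\le3^k$. This proves (9) with $C_0=3^5eK^2L^4$. ∎

### A.3 Proof of Theorem 2

Here $M=I$ and $h_0=d$, so Thm. 1 gives
$$h_j\le(C_0q)^j\,\nu^{2/q}d\qquad\text{for all }j\ge0,\ q\ge2.\tag{18}$$
Summing over $j\le k$ gives $\sum_{j=0}^kh_j\le(2C_0q)^k\nu^{2/q}d$. For $q=2\max\{1,k^{-1}\log\nu\}$ we have $\nu^{2/q}\le e^k$, and (10) follows.

Next take $q=8$ and $k_0=\lfloor\log\nu/(4\log(16C_0))\rfloor$. Then $\sum_{j\le k_0}h_j\le d\sqrt\nu$, which is the second assertion. By Lem. 1, the standardized gradient variance of SGVI is
$$\sum_{j\ge0}\frac{h_j}{j+1}\le d\sqrt\nu+\frac{d\nu}{k_0+2}\lesssim\frac{d\nu}{\log(e\nu)}.\qquad∎$$

### A.4 Proof of Theorems 3 and 4 and Remark 3

Since $0\preceq H\preceq\kappa I$ and $\mathbb EH=I$, we have $\nu\le\kappa$. Since $S^2\preceq\beta S$ and $a_0\ge d/\lambda_{\max}(\hat\Sigma)$, we also have
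$$\sum_ja_j=\mathbb E\operatorname{Tr}(\hat\Sigma S^2)\le\beta d\le\kappa a_0 .\tag{19}$$

Fix $q\ge2$, let $\rho^2=1/(2C_0q)$, and put $B=\sum_j\rho^jS_{[j]}$. By (8), $0\preceq B\preceq\beta I$ and $\mathbb EB=\hat\Sigma^{-1}$. Hence $\mathbb E\|B\|^2\le\beta a_0$. Because $B$ is positive semidefinite,
$$\operatorname{Tr}(\hat\Sigma B^2)=\langle B^{1/2}\hat\Sigma B^{1/2},B\rangle\le\|B^{1/2}\hat\Sigma B^{1/2}\|\,\|B\|=\|\hat\Sigma^{1/2}B\hat\Sigma^{1/2}\|\,\|B\|.$$
Take expectations, and use Cauchy–Schwarz, (18) and $\beta d\le\kappa a_0$:
$$\sum_j\rho^{2j}a_j\le\Big(\sum_j\rho^{2j}h_j\Big)^{1/2}(\beta a_0)^{1/2}\le\big(2\kappa^{2/q}d\,\beta a_0\big)^{1/2}\le\sqrt2\,\kappa^{1/2+1/q}a_0 .$$
For every $k\ge0$, it follows that
$$\sum_{j\le k}a_j\le\sqrt2\,(2C_0q)^k\,\kappa^{1/2+1/q}\,a_0.\tag{20}$$

*Theorem 3.* Use $\mathcal Q_k\le2\sum_{j\le k}a_j$, and take $q=2\max\{1,k^{-1}\log\kappa\}$ in (20).

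*Theorem 4.* Take $q=8$ and $k=\lfloor\log\kappa/(8\log(16C_0))\rfloor$. By Lem. 1, (19) and (20),
$$\mathbb E_{\hat\pi}\|\nabla V\|^2=\sum_j\frac{a_j}{j+1}\le\Big(\sqrt2\,\kappa^{3/4}+\frac{\kappa}{k+2}\Big)a_0\lesssim\frac{\kappa}{\log\kappa}\,a_0 .$$
The bound on $\tau$ follows from (6).

*Remark 3.* Put $\bar S=\mathbb E_\mu\nabla^2V$ and
$$\tilde V(x)=\tfrac12V(x)-\tfrac12\langle\mathbb E_\mu\nabla V,x\rangle+\tfrac12(x-m)^\top\big(\Sigma^{-1}-\tfrac12\bar S\big)(x-m).$$
This potential is convex and $2\beta$-smooth, and $\mu$ satisfies (2) for it. Since $\Sigma\preceq2\bar S^{-1}\preceq(2/\alpha)I$, Thm. 4 applies to $\tilde V$ with $4\kappa$ in place of $\kappa$.

Under $\mu$, the Hermite components of $\nabla V$ of degree at least two are twice those of $\nabla\tilde V$. The component of degree one has weight $\operatorname{Tr}(\bar S\Sigma\bar S)\le2\operatorname{Tr}\bar S\le4\operatorname{Tr}(\Sigma^{-1})$. Hence
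$$\mathbb E_\mu\|\nabla V-\mathbb E_\mu\nabla V\|^2\le4\,\mathbb E_\mu\|\nabla\tilde V\|^2\lesssim\frac\kappa{\log\kappa}\operatorname{Tr}(\Sigma^{-1}).$$
By (5), the control variate with $c=1$ removes at least $\frac13\operatorname{Tr}(\Sigma^{-1})$. ∎

### A.5 Proof of Theorem 5

Let $G$ be a standard Gaussian scalar, and let $\bar\Phi(t)=\mathbb P(G>t)$. Both potentials below are strongly convex and smooth, so (2) identifies $\hat\pi$.

**(a)** For large $t$, put $\chi(x)=\min\{1,t(x-t)_+\}$ and $\delta=\mathbb E\chi(G)$. Define $v$, up to an additive constant, by
$$v''=\frac12+\frac{\chi}{2\delta},\qquad\mathbb Ev'(G)=0,$$
and let $V(x)=\sum_{i=1}^dv(x_i)$. Then $\hat\pi=\mathcal N(0,I)$, and the condition number is $\kappa=1+1/\delta$. Since $\delta$ is continuous in $t$ and tends to zero, every large $\kappa$ occurs.

The estimate $\bar\Phi(t)\asymp t^{-1}e^{-t^2/2}$ gives $\bar\Phi(t+2/t)\asymp\bar\Phi(t)$. Also $\bar\Phi(t+1/t)\le\mathbb E\chi^2\le\delta\le\bar\Phi(t)$. It follows that
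$$t^2\asymp\log\kappa,\qquad \nu=\mathbb E[v''(G)^2]\asymp\kappa.$$

Let $\psi(x)=\int_{-\infty}^x\chi$. Then $\psi(G)=0$ with probability at least $1/2$, and $\psi\ge1/t$ on $[t+2/t,\infty)$. So $\operatorname{Var}\psi(G)\gtrsim\delta/t^2$. Up to a constant, $v'$ is the sum of the nondecreasing functions $x/2$ and $\psi/(2\delta)$, which have nonnegative covariance. Hence
$$\frac1d\,\mathbb E_{\hat\pi}\|\nabla V\|^2=\operatorname{Var}v'(G)\ge\frac{\operatorname{Var}\psi(G)}{4\delta^2}\gtrsim\frac{\kappa}{\log\kappa}.$$
This proves the claims about $\tau$ and the gradient variance.

The monic Hermite polynomial $\mathrm{He}_k$ has all its zeros in $[-2\sqrt k,2\sqrt k]$. If $k\le t^2/16$, then $\mathrm{He}_k\ge(t/2)^k$ on $[t,\infty)$. For such $k\ge1$,
$$\frac{h_k}{d}=\frac{\big(\mathbb E[\chi(G)\mathrm{He}_k(G)]\big)^2}{4\delta^2\,k!}\ge\frac{(t^2/4)^k}{4\,k!}\ge\Big(\frac{t^2}{16k}\Big)^k .$$
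Since $t^2\asymp\log\nu$, the last claim follows.

**(b)** Let $n=\lfloor\kappa/4\rfloor$ and $\xi=(z,y)\in\mathbb R\times\mathbb R^n$. Expectations below are over standard Gaussian $\xi$. Put $\phi(u)=\log(1+e^u)$ and
$$\varrho(y)=\sqrt{n+\|y\|^2}-\sqrt{2n},\qquad F_0(\xi)=\frac{\sqrt n}4\,\phi\big(n^{-1/4}z+\varrho(y)\big).$$
We have $0\le\phi',\phi''\le1$, $\|\nabla\varrho\|\le1$ and $0\preceq\nabla^2\varrho\preceq n^{-1/2}I$. With $w=(n^{-1/4},\nabla\varrho)$, this gives
$$0\preceq\nabla^2F_0\preceq\tfrac14\big(\sqrt n\,ww^\top+I\big).$$
By rotation invariance, $\mathbb E\nabla\varrho=0$ and $\mathbb E[\nabla\varrho\nabla\varrho^\top]\preceq I/n$. Hence $\sqrt n\,\mathbb E[ww^\top]\preceq I$, and so $\mathbb E\nabla^2F_0\preceq I/2$. Define
$$F(\xi)=F_0(\xi)-\langle\mathbb E\nabla F_0,\xi\rangle+\tfrac12\xi^\top(I-\mathbb E\nabla^2F_0)\xi,\qquad V(x,y)=F(\sqrt n\,x,y).$$
Then (2) holds with $\hat m=0$ and $\hat\Sigma^{-1}=\operatorname{diag}(n,I_n)$, so $\mathcal Q_0=2n$. Moreover,
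$$\tfrac12I\preceq\nabla^2V\preceq\Big(\frac54n+\frac{\sqrt n}4(\sqrt n+1)\Big)I\preceq2nI,$$
so the condition number is at most $4n\le\kappa$.

As a function of $\xi$, the derivative $\partial_xV$ equals $\frac14n^{3/4}\phi'(n^{-1/4}z+\varrho(y))$ plus an affine function. The variable $\zeta=(\|y\|^2-n)/\sqrt{2n}$ has unit variance and lies in Hermite degree two. By the central limit theorem, $(\zeta,\varrho(y))$ converges in law to $(G,G/2)$ as $n\to\infty$. Since $\phi'$ is bounded and $\zeta$ is bounded in $L^2$,
$$n^{-3/4}\,\mathbb E[\zeta\,\partial_xV]\longrightarrow\tfrac14\,\mathbb E[G\phi'(G/2)]=\tfrac18\,\mathbb E\phi''(G/2)>0 .$$
For large $n$, we conclude that
$$\mathcal Q_1\ge\mathbb E\|(\nabla V)_{[2]}\|^2\ge\big(\mathbb E[\zeta\,\partial_xV]\big)^2\gtrsim n^{3/2}\asymp\sqrt\kappa\,\mathcal Q_0 .\qquad∎$$
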